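# Adversarial Vulnerability of Neural Networks and Input Dimension, Beyond First Order

Claude

*Autonomous unpublished manuscript*

## Abstract

The gradients of a freshly initialized ReLU network predict that an attack of size $\epsilon$ per pixel moves its output by about $\epsilon\sqrt d$, where $d$ is the input dimension. We prove this law for the exact worst-case change of the output, with no Taylor expansion and no assumption on the ReLU gates. On every feedforward graph without weight sharing, the expected exact damage is at most the expected first-order damage, whatever the depth, the widths and the radius. A lower bound of order $\epsilon\sqrt d$ matches it at every fixed depth. Two-sided bounds also hold for convolutional nets, and for suitably scaled residual nets of any depth. On wide graphs of polynomial depth, we find the exact constant, show that one gradient step is asymptotically optimal, and obtain the limit law of the distance to the decision boundary.

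## 1 Introduction

Goodfellow et al. (2015) attributed adversarial examples to the accumulation of many small input changes in a nearly linear model. Simon-Gabriel et al. (2019) extended this explanation to deep networks. Their main result (Theorem 5) states that, at He-initialization, first-order adversarial damage scales like $\epsilon\sqrt d$ on essentially any feedforward graph.

That theorem has three limitations. It assumes that the ReLU gates are independent of the weights. It computes second moments of the gradient coordinates, and infers the $\ell_q$-norms only as orders of magnitude. Most importantly, it describes the tangent map of the network. For fixed $\epsilon$ and large $d$, the predicted change is far larger than the output itself, so higher-order terms could cancel it or dominate it.

We remove all three limitations. Our starting point is that a ReLU is the sum of a linear and an even function, and that symmetric initialization attaches a random sign to the even part. Averaging over these signs bounds the damage from below. A contraction inequality for the same signs bounds it from above.

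We obtain the following results.

- On any graph without weight sharing, higher-order terms never help the attacker on average. The exact damage is dominated by the first-order damage, with the optimal constant $1$.
- At fixed depth, the expected exact $\ell_p$-damage is of order $\epsilon\sqrt d$ for every input, radius and $p>1$, under a weaker symmetry assumption than that of Simon-Gabriel et al. No width assumption is needed.
- The same law holds for CNNs and for residual nets, which their theorem did not cover.
- On wide graphs, the damage concentrates around an explicit multiple of $\epsilon\sqrt d$ that depends on neither topology nor depth. The depth may be almost the sixth root of the width.
- On general graphs, the lower bound must lose a factor exponential in depth, even at first order.

**Related Literature.** Adversarial examples at relative $\ell_2$-distance about $1/\sqrt d$ were found in random fully connected nets by Daniely & Schacham (2020), Bubeck et al. (2021) and Bartlett et al. (2021). At depth $L$, the last work loses a factor $C^L$ in the distance and needs widths at least $(CL\log d_{\max})^{CL}$. Montanari & Wu (2023) allow general activations and arbitrary diverging widths at fixed depth. Daniely (2025) treats CNNs by isoperimetry. Daniely & Mehalel (2026) reach the optimal $\ell_2$-order for CNNs with constant depth, smooth activations and constrained channel counts.

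In the opposite direction, De Palma et al. (2021) bound the $\ell_p$-distance to the boundary from below at infinite width, up to logarithms. Dirksen et al. (2025) determine the Lipschitz constants of fully connected bias-free nets of width $\gtrsim dL^6\log(eL)$. In our units, this bounds the damage by $C\epsilon\, d^{\max(1/2,1/p)}\sqrt{\log(eL)}$. None of these works covers arbitrary graphs or gives the exact constant of the optimal attack.

Several of our tools are borrowed. The path expansion and the backward random walk come from Simon-Gabriel et al. The equivalence between ReLU gates at one input and independent coins is known for fully connected nets (Hanin & Nica, 2020; Bartlett et al., 2021). The contraction inequality is that of Ledoux & Talagrand (1991). It is commonly applied layer by layer in generalization bounds (e.g. Golowich et al., 2018), with signs attached to samples rather than neurons. Attacks that backpropagate linearly through ReLUs were proposed by Guo et al. (2020). Gaussian conditioning was brought to this problem by Montanari & Wu.

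## 2 From Large Gradients Back to Adversarial Damage

**Networks.** A network is a finite directed acyclic graph with inputs $1,\dots,d$ and an output $o$ that is reachable from every node. On input $y$ we set $h_i=y_i$. Every other node $v$, of in-degree $d_v\ge1$, computes
$$z_v=\beta_v+\sum_{u\to v}w_{uv}h_u .$$
It is either a ReLU neuron, $h_v=\max(z_v,0)$, or a linear neuron, $h_v=z_v$. The output is the logit $f=z_o$.

We fix an input $x$ and write $\Delta F(\delta)=F(x+\delta)-F(x)$. Expectations are over the initialization. The symbol $\|\cdot\|_p$ denotes a vector norm, $\|\cdot\|_{L^r}$ a moment norm, and $Z$ a standard Gaussian.

**Exact damage.** As in Simon-Gabriel et al., $\ell_p$-attacks have radius $\epsilon_p=\epsilon d^{1/p}$, and $1/p+1/q=1$.

**Definition 1.** For a compact set $T\subset\mathbb R^d$ containing $0$, the *damage* is $D(T)=\max_{\delta\in T}\Delta f(\delta)$. We write $D_p$ when $T=\{\delta:\|\delta\|_p\le\epsilon_p\}$.

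The first-order approximation of $D_p$ is $\epsilon_p\|\nabla f(x)\|_q$. Corollary 7 will pass from logits to the loss.

**Gated linear networks.** Replace each ReLU $v$ by the map $z\mapsto\gamma_vz$. The network becomes affine, with gradient
$$G(\gamma)_i=\sum_{\text{paths }P:\ i\to o}\omega_P\prod_{\text{ReLUs }v\in P}\gamma_v ,\tag{1}$$
where $\omega_P$ is the product of the weights along $P$. In $G(\frac12)$ all gates equal $\frac12$. In $G(\Gamma)$ they are independent fair $\{0,1\}$-coins, independent of the weights.

**A hidden sign symmetry.** We use the following assumption.

**(G)** The ReLU neurons are partitioned into ordered *channels*, which every path meets in strictly increasing order. The joint law of all weights and biases is unchanged if we negate the biases of one channel together with all weights entering or leaving it.

We call the net *unshared* if (G) holds with single neurons as channels. This is the case whenever all weights and biases are independent and symmetric.

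Draw one uniform sign per channel, independently of each other and of the parameters, and let $s_v$ be the sign of the channel of $v$. The *signed network* $f^s$ has the same parameters as $f$, but its ReLUs are replaced by
$$h_v=\tfrac12\,(z_v+s_v|z_v|).\tag{2}$$

**Lemma 2.** *Under (G), the random functions $f$ and $f^s$ have the same law. In an unshared signed network, put $g_v=s_v\operatorname{sgn}z_v(x)$, with $\operatorname{sgn}0=1$, and $\gamma_v=(1+g_v)/2$. Then the $g_v$ are independent uniform signs, independent of the parameters, and $h_v(x)=\gamma_vz_v(x)$. If no ReLU has $z_v(x)=0$, then $\nabla f^s(x)=G(\gamma)$.*

## 3 Estimating $D_p$ Without Linearizing

### 3.1 Core Idea: One Neuron with a Random Sign

Consider a neuron after which the network is linear. By (2), the output has the form
$$A(\delta)+s\,b\,|z(x+\delta)|,$$
where $A$, $b$ and $z$ do not depend on the sign $s$.

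The average of a maximum is at least the maximum of the average. Deleting the second term therefore lowers the expected damage, and turns the neuron into $z/2$.

Conversely, the fold $z\mapsto|z|$ shrinks distances, so it leaves the attacker less room to exploit $s$. Replacing $|z|$ by $z$ therefore raises the expected damage. It turns the neuron into $(1+s)z/2$, a linear unit with a random gate.

Either way the neuron has become linear, and we can repeat the argument on the previous one. No constant is lost along the way.

### 3.2 Formal Statements for General Graphs

All proofs are in Appendix A.

**Theorem 3 (Comparison with Linear Nets).** *Assume (G). Let $T\ni0$ be compact and $\Phi:\mathbb R\to\mathbb R$ be nondecreasing and convex. Then*
$$\mathbb E\,\Phi(D(T))\ \ge\ \mathbb E\,\Phi\Big(\max_{\delta\in T}\langle G(\tfrac12),\delta\rangle\Big).\tag{3}$$
*If the net is unshared, then also*
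$$\mathbb E\,\Phi(D(T))\ \le\ \mathbb E\,\Phi\Big(\max_{\delta\in T}\langle G(\Gamma),\delta\rangle\Big).\tag{4}$$
*If in addition no ReLU has $z_v(x)=0$, almost surely, then for all $\epsilon>0$ and $1\le p\le\infty$,*
$$\mathbb E D_p\le\epsilon_p\,\mathbb E\|\nabla f(x)\|_q .\tag{5}$$

The condition for (5) holds, for instance, with independent continuous biases. Letting $\epsilon\to0$ shows that its constant $1$ is optimal.

To evaluate these bounds, fix $p\in(1,\infty]$ and put $r=\max(4,q)$. The next assumption is the initialization of He et al. (2015), with optional weight sharing. It implies (G).

**(H)**

- All hidden neurons are ReLUs, at most $L$ on any path. They are partitioned into ordered channels as in (G).
- Each edge $u\to v$ carries one of a family of independent symmetric parameters $w$, with $\mathbb Ew^2=2/d_v$ and $\|w\|_{L^r}\le M\|w\|_{L^2}$.
- Two edges may carry the same parameter only if they start at different nodes of one channel and end in one channel. Here the inputs count as one channel and the output as another.
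- The bias vectors of the channels are symmetric (possibly zero), and independent of each other and of the weights.

Start a walk at $o$ and repeatedly move to a uniformly chosen parent. Let $\rho_u$ be the probability that it visits $u$, and put
$$S_p=\epsilon_p\,\big\|(\sqrt{\rho_1},\dots,\sqrt{\rho_d})\big\|_q,\qquad \kappa=(r-1)M^2,\qquad\Lambda=(2\kappa)^{L+1}.$$
We have $S_p=\epsilon\sqrt d$ if $p=2$, or if $\rho_i=1/d$ for all inputs. Simon-Gabriel et al. show that their symmetry assumption implies the latter condition.

**Theorem 4 (Exact Vulnerability of Feedforward Nets).** *Under (H), for every $x$ and every $\epsilon>0$,*
$$\mathbb ED_p\ge S_p/\Lambda .$$
*If the net is unshared, then*
$$\mathbb ED_p\le\sqrt2\,S_p\le\epsilon\sqrt{2d}\quad(p\ge2),\qquad\qquad\mathbb ED_p\le\sqrt\Lambda\,S_p\quad(1<p<2).$$

The upper bound extends to convolutional weight sharing.

**Theorem 5 (Exact Vulnerability of CNNs).** *Consider a succession of convolutional and dense layers satisfying (H), with any strides and channel counts. Let $n$ be the product, over the convolutional layers, of the number of spatial offsets in the kernel. Then*
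$$S_p/\Lambda\le\mathbb ED_p\le n\sqrt\Lambda\,S_p .$$

For a fixed architecture with uniform $\rho_i$, for example one with stride one and periodic padding, the expected damage is thus of order $\epsilon\sqrt d$ at every resolution.

For residual nets, the dependence on depth disappears. Let
$$y_0=y,\qquad y_l=y_{l-1}+U_l'\,\mathrm{ReLU}(U_ly_{l-1}),\qquad f(y)=\langle u,y_L\rangle ,$$
where $U_l$ has $n_l\ge1$ rows. The entries of $U_l$, $U'_l$ and $u$ are independent centered Gaussians with variances $2/d$, $\alpha_l/n_l$ and $2/d$.

**Corollary 6 (Exact Vulnerability of Residual Nets).** *With $\alpha=\sum_l\alpha_l$ and a constant $C$ depending only on $p$,*
$$e^{-C(1+\alpha)}\,\epsilon\sqrt d\ \le\ \mathbb ED_p\ \le\ e^{C(1+\alpha)}\,\epsilon\sqrt d .$$
*In particular, for $\alpha_l=1/L$ the bounds are uniform in depth and width.*

**Corollary 7 (Damage to the Loss).** *In any of these networks, replace $o$ by $K\ge2$ logits, each with an independent copy of the output parameters. The cross-entropy $\mathcal L$ of any fixed label satisfies*
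$$\tfrac12\,\mathbb ED_p\le\mathbb E\max_{\|\delta\|_p\le\epsilon_p}|\Delta\mathcal L(\delta)|\le2K\,\mathbb ED_p .$$

### 3.3 Sharp Statement for Wide Graphs

Consider a graph with layers $V_0$ (the inputs), $V_1,\dots,V_L$ (ReLUs, $L\geq 1$) and $V_{L+1}=\{o\}$, whose edges join consecutive layers. Call it *$m$-wide* if
$$d_v\ge m\ \text{ for all }v\notin V_0,\qquad\frac{\rho_v}{d_v}\le\frac{\rho_u}m\ \text{ for all edges }u\to v\ne o.\tag{6}$$
Fully connected nets whose input dimension and hidden widths are at least $m$ qualify. So does any graph whose in- and out-degrees are constant on each layer and at least $m$, apart from the out-degrees of $V_L$. In both cases $\rho_i=1/d$.

**Theorem 8 (Exact Vulnerability of Wide Nets).** *Fix $p\in(1,\infty]$ and $a\in(0,1]$, and put $\sigma_q=\|Z\|_{L^q}$. Consider a sequence of $m$-wide graphs with $N$ nodes, $\rho_i=1/d$, independent $\mathcal N(0,2/d_v)$ weights and zero biases. Suppose that $\|x\|_2^2=d$, and that the average of $x_i^2$ over the parents of each neuron of $V_1$ lies in $[a,1/a]$. If*
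$$\frac{L^6(\log N)^5(1+\epsilon^2d)}m\to0,\tag{7}$$
*then:*

1. *$D_p/(\epsilon\sqrt d)\to\sqrt2\,\sigma_q$ in $L^1$.*
2. *The one-step attack $\delta^*=\arg\max_{\|\delta\|_p\le\epsilon_p}\langle\nabla f(x),\delta\rangle$ satisfies $\Delta f(\delta^*)/D_p\to1$ in probability.*
3. *Let $\epsilon^*$ be the infimum of the $\epsilon$ for which some $\|\delta\|_p\le\epsilon d^{1/p}$ reverses the sign of $f$. Then $\sqrt d\,\epsilon^*\to|Z|/\sigma_q$ in law.*

For $p=\infty$, the attack $\delta^*$ is the fast gradient sign method, and the optimal damage is asymptotic to $2\epsilon\sqrt{d/\pi}$. For fully connected nets of width $d$, condition (7) allows depth $d^{0.16}$ when $\epsilon\asymp1/\sqrt d$. At fixed depth, it allows every $\epsilon=o((\log d)^{-5/2})$.

**Remarks.**

- The proof of (3) uses only that the activation is $z/2$ plus an even function. The lower bounds of Section 3.2 therefore also hold for GELU, SiLU and softplus.
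- The $\sqrt d$ law fails for $p=1$. A single Gaussian linear layer already has $\mathbb ED_1\asymp\epsilon\sqrt{d\log d}$.
- With weight sharing, our bounds hold in expectation. They do not replace the high-probability label changes of Daniely & Mehalel (2026).

## 4 Where Topology Does Matter

The exponential constant in the lower bound of Theorem 4 cannot be made subexponential.

**Proposition 9 (Trees).** *Consider the complete $k$-ary tree with $L$ hidden layers, $d=k^{L+1}$ inputs, independent $\mathcal N(0,2/k)$ weights and zero biases. It has $\rho_i=1/d$, yet*
$$\mathbb ED_\infty\le\epsilon\,\mathbb E\|G(\Gamma)\|_1=2\pi^{-(L+1)/2}\,\epsilon\sqrt d=2\epsilon\,(k/\pi)^{(L+1)/2}.$$

*Proof.* Each input has one path to $o$, and $\mathbb E|w|=2/\sqrt{\pi k}$. Hence $\mathbb E|G(\Gamma)_i|=2^{-L}(2/\sqrt{\pi k})^{L+1}$. Sum over $i$ and apply (4). ∎

For binary and ternary trees, the expected $\ell_\infty$-damage thus tends to zero as $d$ grows. Since $G(\Gamma)$ is the gradient model of Simon-Gabriel et al., their relation $\|\nabla f\|_1\propto\sqrt d$ hides a depth-dependent constant, although their second-moment identity is correct. Taking $k\to\infty$ also shows that the second condition in (6) cannot be dropped.

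## 5 Conclusion

At initialization, the $\sqrt d$ law describes the network itself and not only its tangent map. Without weight sharing, first-order damage bounds exact damage in expectation on every graph, and the two agree asymptotically on wide graphs. We have not tried to optimize the exponents in (7), and we make no claim about trained networks. Extending Theorem 8 to shared weights remains open.

## A Proofs

### A.1 Proof of Lemma 2

Put $s_v=1$ at all nodes that are not ReLUs. By (G), replacing $w_{uv}$ by $s_us_vw_{uv}$ and $\beta_v$ by $s_v\beta_v$ preserves the law of the parameters. We have
$$\max(s_vz,0)=s_v\cdot\tfrac12(z+s_v|z|).$$
By induction in topological order, each node value of the transformed ReLU network is therefore $s_v$ times its value in the signed network. In particular, the outputs coincide.

In the unshared case, fix the parameters and reveal the signs in topological order. The number $z_v(x)$ is known before $s_v$ is revealed, so $g_v$ is conditionally uniform. Finally, (2) gives $h_v(y)=\gamma_vz_v(y)$ whenever $\operatorname{sgn}z_v(y)=\operatorname{sgn}z_v(x)$, which yields the last two claims. ∎

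### A.2 Proof of Theorem 3

We use the following one-sign form of the Ledoux–Talagrand contraction inequality.

**Lemma 10.** *Let $A,\varphi,\psi$ be continuous on a compact set $T$. Suppose that $|\varphi|\le|\psi|$ and $|\varphi(\delta)-\varphi(\delta')|\le|\psi(\delta)-\psi(\delta')|$ for all $\delta,\delta'$. For a uniform sign $s$ and a nondecreasing convex $\Phi$,*
$$\mathbb E\,\Phi\big(\max_T(A+s\varphi)\big)\le\mathbb E\,\Phi\big(\max_T(A+s\psi)\big).$$

*Proof.* Let $u_1\ge u_2$ be the two numbers $\max(A\pm\varphi)$, and $v_1\ge v_2$ the two numbers $\max(A\pm\psi)$. Then $u_1=\max(A+|\varphi|)\le v_1$, and
$$u_1+u_2=\max_{\delta,\delta'}\big[A(\delta)+A(\delta')+|\varphi(\delta)-\varphi(\delta')|\big]\le v_1+v_2 .$$
If $u_2\le v_2$, monotonicity suffices. Otherwise $v_2<u_2\le u_1\le v_1$ and $u_2-v_2\le v_1-u_1$. Convexity and monotonicity then give $\Phi(u_2)-\Phi(v_2)\le\Phi(v_1)-\Phi(u_1)$. ∎

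We prove (3) and (4) for the signed network *with all parameters fixed*, averaging only over the signs. Lemma 2 then gives the theorem, including (5).

**Step 1: Lower bound.** The function $z_v$ depends only on the signs of earlier channels. Hence $\mathbb E_sh_v=\frac12\mathbb E_sz_v$ at every ReLU. By induction, $\mathbb E_s\Delta f^s(\delta)=\langle G(\frac12),\delta\rangle$ for all $\delta$. Jensen's inequality gives (3).

**Step 2: Upper bound.** Process the ReLUs in reverse topological order, replacing $\frac12(z_v+s_v|z_v|)$ by $\frac12(z_v+s_vz_v)$. When $v$ is processed, all its descendants are already linear.

Condition on all signs except $s_v$. The output increment equals $A+s_vb\,\Delta|z_v|$ before the replacement and $A+s_vb\,\Delta z_v$ after it. Here $b$ is a number, and none of $A$, $b$, $z_v$ depends on $s_v$. Lemma 10 applies with $\varphi=b\,\Delta|z_v|$ and $\psi=b\,\Delta z_v$, so the replacement cannot decrease $\mathbb E_s\Phi(D(T))$.

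At the end, the network is affine with independent gates $(1+s_v)/2$. This proves (4). ∎

### A.3 Proof of Theorem 4

**Lemma 11.** *Let $F=\sum_Jc_Jw_J$, with $w_J=\prod_{e\in J}w_e$, be a nonzero multilinear polynomial in independent symmetric variables with $\|w_e\|_{L^r}\le M\|w_e\|_{L^2}$. Then*
$$\|F\|_{L^2}^2=\sum_Jc_J^2\,\mathbb Ew_J^2,\qquad\|F\|_{L^r}^2\le\sum_J\kappa^{|J|}c_J^2\,\mathbb Ew_J^2,\qquad\mathbb E|F|\ge\frac{\|F\|_{L^2}^3}{\|F\|_{L^r}^2}.$$

*Proof.* Distinct monomials are orthogonal, which gives the first formula. For independent uniform signs, Bonami's inequality states that $\|\sum c_Js_J\|_{L^r}^2\le\sum(r-1)^{|J|}c_J^2$ (O'Donnell, 2014, Ch. 9). Apply it conditionally on the $|w_e|$, then use the triangle inequality in $L^{r/2}$. This gives the second formula. The third follows from Hölder's inequality $\mathbb EF^2\le(\mathbb E|F|)^{2/3}(\mathbb EF^4)^{1/3}$ and $r\ge4$. ∎

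Under (H), no parameter occurs twice on a path, and the order of the channels determines the order in which a given set of parameters can occur. Edges leaving the same node carry different parameters. Hence distinct paths from an input $i$ give distinct multilinear monomials in (1).

A path $P$ with $j\le L$ hidden neurons has $\mathbb E\omega_P^2=2^{j+1}\Pr(P)$, where $\Pr(P)$ is the probability that the backward walk follows $P$. These probabilities sum to $\rho_i$ over the paths from $i$. Lemma 11 therefore gives
$$\mathbb E\,G(\Gamma)_i^2=2\rho_i,\qquad\mathbb E|G(\tfrac12)_i|\ge\kappa^{-(L+1)}\|G(\tfrac12)_i\|_{L^2}\ge\kappa^{-(L+1)}2^{-L/2}\sqrt{\rho_i}\ge\frac{\sqrt{\rho_i}}\Lambda .$$
Now let $F$ be any sub-sum of (1), with gates in $[0,1]$ that are independent of the weights. Conditioning on the gates, Lemma 11 also gives
$$\|F\|_{L^r}\le\sqrt{\Lambda\rho_i}.\tag{8}$$
Every random vector $G$ satisfies
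$$\Big(\sum_i(\mathbb E|G_i|)^q\Big)^{1/q}\le\mathbb E\|G\|_q\le\Big(\sum_i\mathbb E|G_i|^q\Big)^{1/q}.\tag{9}$$
Combine (9) with Theorem 3. For the upper bound, use the second moment when $q\le2$ and (8) when $q>2$. Finally, $\sum_i\rho_i=1$ and Hölder's inequality give $S_p\le\epsilon\sqrt d$ for $q\le2$. ∎

### A.4 Proof of Theorem 5

Only the upper bound remains. Group the neurons of each hidden layer by spatial position, counting a dense layer as one position. Neurons at the same position lie in distinct channels, so their signs are independent. We work in the signed network with fixed parameters.

Let $\eta=(P_l,\dots,P_L)$ be a sequence of positions in layers $l,\dots,L$. Delete all other neurons of these layers, give the remaining ones the activation $z\mapsto\frac12(1+s_v)z$, and call the resulting output increment $F_\eta$. The empty sequence gives $\Delta f^s$. A *complete* sequence, with $l=1$, gives a linear form $\langle G_\eta,\delta\rangle$ whose coefficients are sub-sums of (1).

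Call $(\eta,i)$ *linked* if $\eta$ is complete and some path from input $i$ runs through it. Each $i$ is linked to at most $n$ sequences. For $p<\infty$ and $\lambda>0$, put
$$Q_\eta(\delta)=\frac{\lambda^p}p\sum_{\substack{(\eta',i)\text{ linked}\\ \eta'\text{ ends with }\eta}}|\delta_i|^p .$$
For $p=\infty$, put $Q_\eta=0$.

If $\eta$ is not complete, then $F_\eta=\sum_vb_v\Delta h_v$, where $v$ ranges over layer $l-1$ and $b_v$ involves only signs of later layers. Split this sum by position $P$, and use $Q_\eta=\sum_PQ_{(P,\eta)}$. With all maxima taken over the $\ell_p$-ball,
$$\mathbb E_s\max(F_\eta-Q_\eta)\le\sum_P\mathbb E_s\max\Big(\sum_{v\in P}b_v\Delta h_v-Q_{(P,\eta)}\Big)\le\sum_P\mathbb E_s\max\big(F_{(P,\eta)}-Q_{(P,\eta)}\big).$$
The second inequality applies Lemma 10 to each neuron of $P$. Iterate down to complete sequences and average over the parameters.

For $p=\infty$, this gives $\mathbb ED_\infty\le\epsilon\sum_{\text{linked}}\mathbb E|G_{\eta,i}|$, and (8) concludes. For $p<\infty$, we have $Q_\emptyset\le n(\lambda\epsilon_p)^p/p$ on the ball. Young's inequality and (8) give
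$$\mathbb ED_p\le\frac{n(\lambda\epsilon_p)^p}p+\frac n{q\lambda^q}\sum_i(\Lambda\rho_i)^{q/2}.$$
The minimum over $\lambda$ is $n\sqrt\Lambda\,S_p$. ∎

### A.5 Proofs of Corollaries 6 and 7

**Corollary 6.** Regard the coordinates of $y_l$ as linear neurons. The identity edges touch no ReLU, so the net is unshared. Distinct paths from an input $i$ again give distinct monomials.

Consider the paths from $i$ that enter exactly the branches in a set $J$. They have degree $2|J|+1$, and their values $\mathbb E\omega_P^2$ sum to $\frac2d\prod_{l\in J}2\alpha_l$. By Lemma 11, for any fixed gates $\gamma$ in $[0,1]$,
$$\|G(\tfrac12)_i\|_{L^2}^2\ge\frac2d,\qquad\|G(\gamma)_i\|_{L^r}^2\le\frac{2\kappa}d\prod_l(1+2\kappa^2\alpha_l)\le\frac{2\kappa}d\,e^{2\kappa^2\alpha}.$$
For Gaussian weights, $\kappa$ depends only on $p$. The last inequality of Lemma 11, (9) and Theorem 3 conclude. ∎

**Corollary 7.** Let $\mathcal L_j=\log\sum_ke^{f_k}-f_j$. By exchangeability, $\mathbb E\max|\Delta\mathcal L_j|$ does not depend on $j$. Since $\mathcal L_2-\mathcal L_1=f_1-f_2$,
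$$2\,\mathbb E\max|\Delta\mathcal L_1|\ge\mathbb E\max(\Delta f_1-\Delta f_2)\ge\mathbb ED_p .$$
The last step is Jensen's inequality over the centered output weights of $f_2$.

Conversely, $|\Delta\mathcal L_1|\le\max_k|\Delta f_k-\Delta f_1|\le\sum_k|\Delta f_k|$. As $f_k$ and $-f_k$ have the same law, $\mathbb E\max|\Delta f_k|\le2\,\mathbb ED_p$. ∎

### A.6 Proof of Theorem 8

Theorem 3 supplies the upper bound. The main task is to show that the network is nearly linear along the attack, although the attack depends on the weights.

We work in the signed network, parametrized by the independent variables $(W,g)$ of Lemma 2. Here $W_l$ denotes the weights entering $V_l$, and $s_v=g_v\operatorname{sgn}z_v(x)$. For $v\in V_l$, the function $z_v(\cdot)$ depends only on $W_1,\dots,W_l$ and on the $g_u$ of earlier layers. The function $h_v(\cdot)$ depends in addition on $g_v$.

Constants $C$ depend only on $a$ and $p$, and all statements are for sufficiently late terms of the sequence. Put $k=\lceil3\log N\rceil$. Call an event *likely* if it fails with probability $O(N^{-3})$. We will intersect $O(N)$ likely events.

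Let $Y_j$ be independent copies of $Z^2$, of $2\gamma Z^2$ or of $2\gamma$, where $\gamma$ is a fair coin independent of $Z$. Let $\lambda$ be a probability vector with entries at most $C/m$. Since $k\le m$, Bernstein's inequality (Vershynin, 2018, §2.8) gives
$$\Big\|\sum_j\lambda_jY_j-1\Big\|_{L^k}\le C\sqrt{k/m}=o(1/L).\tag{10}$$
By Markov's inequality, it is likely that this deviation is at most $C\sqrt{k/m}$.

**Step 1: Forward and backward passes.** Put $n_v^2=\frac2{d_v}\sum_{u\to v}h_u(x)^2$. Then $z_v(x)=n_v\zeta_v$, where $\zeta_v$ is the standardized component of the incoming weights of $v$ along $(h_u(x))_{u\to v}$. If that vector vanishes, use a fixed direction. Revealing the layers forwards shows that the $\zeta_v$ are independent standard Gaussians, independent of $g$.

On $V_1$, the number $n_v^2$ is deterministic and lies in $[2a,2/a]$. On later layers,
$$n_v^2=\frac1{d_v}\sum_{u\to v}2\gamma_u\zeta_u^2\,n_u^2 .$$
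So $\mathbb En_v^2\in[2a,2/a]$, and $\mathbb En_o^2=2\sum_i\rho_ix_i^2=2$.

Next put $b_o=\gamma_o=1$ and
$$b_u=\sum_{v:\,u\to v}w_{uv}\gamma_vb_v,\qquad B_u=\sum_{v:\,u\to v}\frac2{d_v}\gamma_vb_v^2 .$$
The vector $G=G(\gamma)$ is $(b_i)_{i\in V_0}$. Revealing the layers backwards gives, in the same way, $b_u=\sqrt{B_u}\,\xi_u$ with independent standard Gaussians $\xi_u$ that are independent of $g$. We have $B_u=2\rho_u$ on $V_L$. On earlier layers,
$$B_u=\sum_{v:\,u\to v}\frac1{d_v}\,2\gamma_v\xi_v^2\,B_v .$$
In particular, $\mathbb Eb_u^2=2\rho_u$ for $u\ne o$.

Apply (10) to the forward recursion with weights $\mathbb En_u^2/(d_v\mathbb En_v^2)$, and to the backward one with weights $\rho_v/(d_v\rho_u)$. Both are at most $C/m$ by (6). Each layer contributes a factor $1+o(1/L)$. Hence, on an event $\mathcal E$ of probability $1-O(N^{-2})$ and uniformly over the nodes,
$$n_v^2=(1+o(1))\,\mathbb En_v^2\ge a,\qquad B_u=(1+o(1))\,2\rho_u,\qquad\xi_u^2\le2k.\tag{11}$$
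On $\mathcal E$, almost surely $G=\nabla f^s(x)$. Also, $f^s(x)\to\sqrt2\,Z$ in law. Since $d\ge m\to\infty$, the law of large numbers gives
$$\frac{\epsilon_p\|G\|_q}{\epsilon\sqrt d}\to\sqrt2\,\sigma_q\quad\text{in probability}.\tag{12}$$

The maximizer of $\langle G,\cdot\rangle$ on the $\ell_p$-ball has coordinates $\epsilon_p\operatorname{sgn}(G_i)(|G_i|/\|G\|_q)^{q-1}$. By the law of large numbers for $|\xi_i|^{2q-2}$, its Euclidean norm is at most $t:=C\epsilon\sqrt d$ with probability tending to one. Let $\delta^\circ$ be this maximizer when $G\ne0$ and the bound holds, and $0$ otherwise. Then $\delta^\circ$ is a function of $G$, and it equals $\delta^*$ with probability tending to one.

**Step 2: A uniform bound for independent read-outs.** For a fixed $c\in\mathbb R^{V_j}$, $0\le j\le L$, let
$$U(c)=\max_{\|\delta\|_2\le t}\Big|\sum_{u\in V_j}c_u\Delta h_u(\delta)\Big| .$$
We claim that
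$$\|U(c)\|_{L^k}\le Ct\|c\|_2 .\tag{13}$$
This is clear for $j=0$. For $j\ge1$, let $b^c$ be the backward pass started from $b^c=c$ on $V_j$. Put
$$X_l=\sum_{u\in V_l}2\gamma_u(b^c_u)^2\quad(1\le l\le j),\qquad X_0=\sum_{i\in V_0}(b_i^c)^2 .$$
The fixed-parameter form of (4), applied to the read-outs $\pm c$ with $\Phi(u)=\max(u,0)^k$, gives $\|U(c)\|_{L^k}\le2t\|X_0\|_{L^k}^{1/2}$.

Given the backward pass and the gates down to $V_l$, the $b_u^c$ on $V_{l-1}$ are independent centered Gaussians. Their variances sum to $X_l$, and each is at most $X_l/m$. So (10) gives $\|X_{l-1}\|_{L^k}\le(1+1/L)\|X_l\|_{L^k}$. As $X_j\le2\|c\|_2^2$, this proves (13).

By conditioning, (13) also applies to any random $c$ that is independent of $(W,g)$ in layers $1,\dots,j$. For such $c$, the event $U(c)\le Ct\|c\|_2$ is likely.

**Step 3: Neurons close to their kink contribute little.** By (2),
$$\Delta h_v=\gamma_v\Delta z_v+g_v\chi_v(\Delta z_v),\qquad\chi_v(u)=\tfrac12\big(\operatorname{sgn}(z_v(x))\,|z_v(x)+u|-z_v(x)-u\big).$$
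The function $\chi_v$ is $1$-Lipschitz and vanishes for $|u|\le|z_v(x)|$. Telescoping over the layers gives the exact identity
$$\Delta f^s(\delta)-\langle G,\delta\rangle=\sum_{l=1}^L\sum_{v\in V_l}g_vb_v\,\chi_v(\Delta z_v(\delta)).\tag{14}$$
By (7), we can choose $\tau$ such that
$$\frac{L(1+t)k^{3/2}}{\sqrt m}=o(\tau),\qquad\tau=o\Big(\frac1{L^2k}\Big).\tag{15}$$
Call a hidden neuron *critical* if $|\zeta_v|\le\tau$, which has probability at most $\tau$. Let $I_l$ be the set of critical neurons in $V_l$, and put
$$R_l=\max_{\|\delta\|_2\le t}\Big|\sum_{v\in I_l}g_vb_v\,\chi_v(\Delta z_v(\delta))\Big| .$$

The signs $(g_v)_{v\in V_l}$ are independent of everything else in this expression. Bound the maximum of the absolute value by the sum of the two one-sided maxima, and apply Lemma 10 to each sign:
$$\mathbb ER_l\le2\,\mathbb E\max_{\|\delta\|_2\le t}\sum_{v\in I_l}g_vb_v\sum_{u\to v}w_{uv}\Delta h_u(\delta).$$

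Now condition on $g$, on $I_l$ and on all weights outside $W_l$. The incoming weight vectors of the critical neurons are independent. Each has its original Gaussian law, except that its component $\zeta_v$ is conditioned to lie in $[-\tau,\tau]$.

The maximum is convex in each $\zeta_v$. For convex $\Psi$ and symmetric $\zeta$ with $|\zeta|\le\mathbb E|Z|$,
$$\mathbb E\Psi(\zeta)\le\mathbb E\Psi\big(\operatorname{sgn}(Z)\,\mathbb E|Z|\big)\le\mathbb E\Psi(Z).$$
Since $\tau\le\mathbb E|Z|$, replacing $W_l$ by a fresh independent copy $W'_l$ while keeping $I_l$ cannot decrease the expectation. Thus
$$\mathbb ER_l\le2\,\mathbb EU(c'),\qquad c'_u=\sum_{v\in I_l:\,u\to v}g_vb_vw'_{uv}.$$

The vector $c'$ is independent of layers $1,\dots,l-1$, because $(\zeta_v)_{v\in V_l}$ is independent of $g$ and of all weights outside $W_l$. For the same reason, $\mathbb E\|c'\|_2^2\le2\tau\sum_{v\in V_l}\mathbb Eb_v^2=4\tau$. By (13) and (15),
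$$\sum_{l=1}^L\mathbb ER_l\le CLt\sqrt\tau=o(t).\tag{16}$$

**Step 4: The attack switches only critical neurons.** In this step, all increments are evaluated at $\delta^\circ$. Let $\mathcal F$ be generated by $g$ and all the $b_u$, so that $\delta^\circ$ is $\mathcal F$-measurable.

Reveal $g$, and then the $b_u$ from the output backwards. Each $b_u$ is a linear form, with already known coefficients, in the unused Gaussian vector $w_{u\cdot}$ of outgoing weights. Later observations depend on $w_{u\cdot}$ only through $b_u$. Given $\mathcal F$, the vectors $w_{u\cdot}$ are therefore independent Gaussians. Their covariances are dominated by the original ones, and their means are
$$c^v_u:=\mathbb E[w_{uv}\mid\mathcal F]=\frac2{d_v}\,\frac{\gamma_vb_vb_u}{B_u}\qquad(0\text{ if }B_u=0).$$

Condition further on $W_1,\dots,W_{l-1}$, where $l\le L$. This fixes $\Delta h_u$ on $V_{l-1}$ and leaves the conditional law of $W_l$ unchanged. So on $V_l$,
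$$\Delta z_v=\mu_v+\nu_v,\qquad\mu_v=\sum_{u\to v}c_u^v\Delta h_u ,$$
where $(\nu_v)_{v\in V_l}$ is conditionally a centered Gaussian vector with covariance at most $\theta_l^2\,\mathrm{Id}$, and
$$\theta_l^2=\max_{v\in V_l}\frac2{d_v}\sum_{u\to v}(\Delta h_u)^2 .$$

*The means.* The vector $c^v$, extended by zero off the parents of $v$, depends only on $(W,g)$ in layers $l$ and above. By Step 2, it is likely that $|\mu_v|\le U(c^v)\le Ct\|c^v\|_2$. On $\mathcal E$, (11) and (6) give
$$\|c^v\|_2^2\le\frac{4B_v\xi_v^2}{d_v^2}\sum_{u\to v}\frac{\xi_u^2}{B_u}\le\frac{Ck^2}{d_v}\sum_{u\to v}\frac{\rho_v}{d_v\rho_u}\le\frac{Ck^2}m .$$
Hence $|\mu_v|\le\mu:=Ctk/\sqrt m$. We also have $\theta_1\le t\sqrt{2/m}\le\mu$.

*The fluctuations.* By Gaussian concentration, the Euclidean norm of $j$ given coordinates of $\nu$ is at most $\theta_l(\sqrt j+\sqrt{2k})$, with conditional probability at least $1-e^{-k}$. Apply this to each single coordinate, and to the parents $v$ of each $v'\in V_{l+1}$ that have $\gamma_v=1$. The latter set is $\mathcal F$-measurable, and (10) controls its size. It is thus likely that
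$$|\nu_v|\le3\sqrt k\,\theta_l,\qquad\Big(\frac2{d_{v'}}\sum_{v\to v'}\gamma_v\nu_v^2\Big)^{1/2}\le\big(1+C\sqrt{k/m}\big)\,\theta_l .$$
Since $m\tau/k\to\infty$, Chernoff's bound also makes it likely that $v'$ has at most $2\tau d_{v'}$ critical parents.

*The induction.* Work on the intersection of $\mathcal E$ with all these likely events, and suppose that $\theta_l\le4L\mu$. By (15), every $v\in V_l$ has
$$|\Delta z_v|\le\mu+3\sqrt k\,\theta_l\le13L\sqrt k\,\mu=o(\tau).$$
A non-critical neuron has $|z_v(x)|>\tau\sqrt a$, so $\chi_v(\Delta z_v)=0$. A critical neuron has $|\chi_v(\Delta z_v)|\le|\Delta z_v|$.

Apply the triangle inequality to $\Delta h_v=\gamma_v\mu_v+\gamma_v\nu_v+g_v\chi_v(\Delta z_v)$ over the parents of a node in $V_{l+1}$. Using (15) again,
$$\theta_{l+1}\le\sqrt2\,\mu+\big(1+C\sqrt{k/m}\big)\theta_l+2\sqrt\tau\,\big(\mu+3\sqrt k\,\theta_l\big)\le2\mu+\Big(1+\frac1{2L}\Big)\theta_l .$$
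Starting from $\theta_1\le\mu$, this yields $\theta_l\le2\sqrt e\,l\mu\le4L\mu$ for all $l\le L$, which closes the induction.

With probability tending to one, only critical neurons therefore contribute to (14) at $\delta^\circ$. By (16), Markov's inequality and (12),
$$\frac{\Delta f^s(\delta^*)}{\epsilon\sqrt d}\to\sqrt2\,\sigma_q\quad\text{in probability}.\tag{17}$$

**Step 5: Optimality and distance to the boundary.** On $\mathcal E$ we have $\|G\|_q\le(1+o(1))\sqrt{2/d}\,\|(\xi_i)_{i\in V_0}\|_q$, and $\mathbb E\|(\xi_i)_{i\in V_0}\|_q\le d^{1/q}\sigma_q$. Off $\mathcal E$, use $\|G\|_q\le d^{1/q}\|G\|_2$, $\mathbb E\|G\|_2^2=2$ and Cauchy–Schwarz:
$$\mathbb E\big[\|G\|_q\mathbf 1_{\mathcal E^c}\big]=O(d^{1/q}/N)=o(d^{1/q-1/2}).$$

Put $X=D_p/(\epsilon\sqrt d)\ge0$ and $\sigma=\sqrt2\,\sigma_q$. By (4), $\limsup\mathbb EX\le\sigma$. By (17) and bounded convergence, $\mathbb E(\sigma-X)_+\to0$. Hence
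$$\mathbb E|X-\sigma|=\mathbb EX-\sigma+2\,\mathbb E(\sigma-X)_+\to0 .$$
This is claim 1, and claim 2 follows from (17).

For claim 3, fix $u>0$ and take $\epsilon=u/\sqrt d$, which also satisfies (7). The damages of $f$ and of $-f$ both converge in probability to $\sigma u$. The sign can be reversed within this radius exactly when the damage of $-\operatorname{sgn}(f(x))\,f$ exceeds $|f(x)|$. Since $f(x)\to\sqrt2\,Z$ in law, the probability of this event tends to $\Pr(|Z|<\sigma_qu)$. The limit is continuous in $u$, so $\sqrt d\,\epsilon^*\to|Z|/\sigma_q$ in law. ∎
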